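# CHOOSING THE ZONES IN CUSTOMER AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geoffrion's a priori bound limits the error incurred when the customers of a distribution model are aggregated into zones. We ask how well the zones can be chosen to minimize this bound, for arbitrary cost data. For $0<\eta\le1$, a deterministic polynomial-time algorithm finds at most $(1+\eta)H$ zones whose bound is within a factor $O(\eta^{-3}\log^2(H+1))$ of the best possible with $H$ zones. The factor does not depend on the demands or on the numbers of customers and facilities. Unless NP ⊆ BPP, a factor of order $\log H/\log\log H$ is unavoidable, even if any constant multiple of $H$ zones is allowed. Geoffrion's pairwise merging rule, run without reclassification, can lose a factor proportional to the number $n$ of customers. A nested sequence of zonings can be forced to lose $\Omega(\sqrt n)$ if the zone counts may not be exceeded. If they may be exceeded by a factor $1+\eta$, a loss of $O(\eta^{-6}\log^4 n)$ is attainable in polynomial time.

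---

A bound on aggregation error tells a modeler whether a proposed set of demand zones is acceptable. It does not say which zones to propose. Geoffrion [6] closed his paper on customer aggregation by suggesting that his bound be used as a clustering criterion. He regarded the resulting problem as very difficult and outlined a heuristic for it. Our aim is to determine how difficult the problem is, and we settle its approximability up to the exponent of a logarithm when a small excess of zones is allowed.

Later work gave further bounds for a given aggregation [13] and methods for aggregating in a distance space [5]. The best guarantee for Geoffrion's criterion that we can extract from the literature comes from metric median clustering [2]. It is a factor $O(K)$, where $K$ is the number of facilities. The obstacle is that the criterion is asymmetric. Up to scale, it sums the asymmetric tropical distances [3] from a zone's mean to its members. Lenzen and Weis [7] cluster under this distance, but with optimized centers, whereas pro rata aggregation forces the center to be the mean.

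## 1. Main Results

The data are as follows:

- $V$ is a set of $n$ customers, with rational demands $q_l>0$;
- $k=0,\dots,K-1$ indexes the facilities;
- $c_{kl}$ is the rational unit cost of serving $l$ from $k$.

All links are allowed until Sec. 5. We write $q(L)=\sum_{l\in L}q_l$, and similarly for other vectors, and put $a^+=\max\{a,0\}$. A *zoning* $\mathcal P$ is a partition of $V$ into *zones*. For a zone $L$ and a customer $l\in L$, define

$$\bar c_{kL}=\frac{\sum_{u\in L}q_uc_{ku}}{q(L)},\qquad t_l=\max_k\,(\bar c_{kL}-c_{kl}),\qquad \epsilon_L=\sum_{l\in L}q_lt_l .\tag{1}$$

We say that $l$ *pays* $q_lt_l$. The *bound* of the zoning is $\epsilon(\mathcal P)=\sum_{L\in\mathcal P}\epsilon_L$.

In the model of [6], demand is divided among facilities, and the remaining costs and constraints depend only on the facilities' throughputs and on which of them are open. Geoffrion proved that making all customers of a zone divide their demand in the same proportions raises the optimal cost by at most $\epsilon(\mathcal P)$. Let $\mathrm{OPT}_H$ be the least bound of a zoning with at most $H$ zones. All our results concern this bound, rather than the error realized in a particular model.

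Subtracting a constant from all costs of one customer does not change $\epsilon_L$. We therefore assume $c_{0l}=0$ for all $l$, so that $t_l\ge0$. Four facts will be used repeatedly. Here $w\in\mathbb R^K$ is arbitrary, and in (5) the zone $L$ is the disjoint union of the $G_i$.

$$\epsilon_L\le\max_k\sum_{l\in L}q_l(c_{kl}-w_k)+\sum_{l\in L}q_l\max_k(w_k-c_{kl}),\tag{2}$$

$$\sum_{l\in L}q_l(c_{kl}-\bar c_{kL})^+=\sum_{l\in L}q_l(\bar c_{kL}-c_{kl})^+\le\epsilon_L\quad\text{for all }k,\tag{3}$$

$$\epsilon_{L'}\le\epsilon_L\quad\text{for }L'\subseteq L,\tag{4}$$

$$\epsilon_L-\sum_i\epsilon_{G_i}\le\sum_iq(G_i)\max_k(\bar c_{kL}-\bar c_{kG_i})\le2\sum_iq(G_i)\,\|\bar c_{G_i}-w\|_\infty .\tag{5}$$

Inequalities (2) and (5) follow from the subadditivity of the maximum, and (3) follows from $t_l\ge0$. For (4), apply (2) to $L'$ with $w=\bar c_L$. This gives $\epsilon_{L'}\le\max_k\sum_{l\in L'}q_l(c_{kl}-\bar c_{kL}+t_l)$. The terms are nonnegative, and their sum over all of $L$ is $\epsilon_L$.

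By (2) and (3), the least value over $w$ of $\sum_{l\in L} q_l[\max_k(c_{kl}-w_k)-\min_k(c_{kl}-w_k)]$ lies between $\epsilon_L$ and $K\epsilon_L$. This gives the reduction to metric clustering mentioned above.

Our method starts instead from a linear program, with co-membership variables like those used for $k$-means [11]. Let $\Lambda_H$ be the minimum of $\rho(V)$ over nonnegative $x,z,\rho$ such that, for all customers $u,v$ and facilities $k$,

$$x_{uv}=x_{vu},\qquad \sum_vx_{uv}=q_u,\qquad x_{uv}\le q_uz_v,\qquad z(V)\le H,\tag{6}$$

$$\sum_vx_{uv}(c_{kv}-c_{ku})^+\le\rho_u .\tag{7}$$

The case $u=v$ is included. We write $x(S,T)=\sum_{u\in S,v\in T}x_{uv}$.

**Theorem 1 (Zone Design).** *We have $\Lambda_H\le2\,\mathrm{OPT}_H$. For $0<\eta\le1$, any feasible solution of (6)–(7) can be converted, deterministically and in polynomial time, into a zoning with at most $(1+\eta)z(V)$ zones and bound at most $\alpha\rho(V)$, where*

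$$\alpha=O(\eta^{-3}\log^2(H+1)).$$

*In particular, at most $(1+\eta)H$ zones with bound at most $2\alpha\,\mathrm{OPT}_H$ can be found in polynomial time.*

The proof is in the Appendix. Taking $\eta=1/(2H)$ gives at most $H$ zones and a factor $O(H^3\log^2(H+1))$, still independent of $n$ and $K$. The number $\Lambda_H/2$ is also a computable lower limit against which any proposed zoning can be judged.

A nearly logarithmic loss is necessary, in contrast with metric median clustering.

**Theorem 2 (Hardness).** *For each constant $C\ge1$ there is a $\delta>0$ with the following property. Unless NP ⊆ BPP, no polynomial-time algorithm finds, for all instances with $H\ge16$, a zoning with at most $CH$ zones and bound at most*

$$\delta\,\frac{\ln H}{\ln\ln H}\,\mathrm{OPT}_H .$$

*This holds even for unit demands and costs in $[0,1]$.*

The proof is in Sec. 3.

## 2. A Numerical Illustration

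The heuristic outlined in [6] starts from singletons and repeatedly merges the two zones that minimize

$$d(L,L')=\epsilon_{L\cup L'}-\epsilon_L-\epsilon_{L'} .\tag{8}$$

We consider it without the optional reclassification of individual customers. Take $n=2m$ customers $a_1,b_1,\dots,a_m,b_m$ with unit demands and the costs in Table 1.

| | facility $i$ | facility $m+1$ | all other facilities |
|---|---|---|---|
| $a_i$ | 1 | 0 | 0 |
| $b_i$ | 1 | 1/4 | 0 |

TABLE 1: UNIT COSTS

Put all the $a_i$ in one zone and all the $b_i$ in another. By (2), with $w$ the coordinatewise minimum over the zone, each zone has bound at most 1. Thus $\mathrm{OPT}_2\le2$.

The pair $\{a_i,b_i\}$ has bound $1/8$, while a pair with different subscripts has bound 1. As long as every zone is a singleton or a pair $\{a_i,b_i\}$, (4) shows that a merger involving different subscripts has $d\ge3/4$. Hence the first $m$ mergers form the pairs $\{a_i,b_i\}$. From then on every zone has $\bar c_{m+1,L}=1/8$, so every $a_i$ pays at least $1/8$.

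Consequently, every zoning produced by (8) with at most $n/2$ zones has bound at least $(n/32)\,\mathrm{OPT}_2$. With 4,000 customers, the rule needs more than 2,000 zones to keep its bound below 250, although two zones achieve a bound of 2.

## 3. Proof of the Hardness Theorem

**The source problem.** For each $C'$ there is a constant $B$ for which the following is NP-hard. Given an integer $h$ and a set system whose set sizes and element frequencies lie in $[1,B]$, distinguish whether there is a cover by at most $h$ sets or none by at most $C'h$ sets.

This is the construction of Lund and Yannakakis [10] with constant parameters, which we recall. For every $\sigma>0$, it is NP-hard to distinguish satisfiable projection games from games of value less than $\sigma$, on biregular graphs with degrees and label sets of constant size [12; 4, Sec. 2]. Copying vertices makes the graph regular. Let $h$ be the number of vertices.

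The elements are pairs consisting of an edge $uv$ and a set $J$ of labels of $v$. The set $(u,a)$ contains those pairs at $u$ for which $a$ projects into $J$. The set $(v,b)$ contains those at $v$ with $b\notin J$. A satisfying labeling gives a cover by $h$ sets.

Conversely, a cover assigns a list of labels to each vertex. Taking $J$ to be the list of $v$ shows that every edge has a consistent pair of listed labels. If the cover has at most $C'h$ sets, at least half the edges have at most $4C'$ listed labels. Choosing labels at random from the lists then gives value at least $1/(8C'^2)$.

We take $C'=C+1$. We may assume that there are at most $Bh$ elements, and hence at most $B^2h$ sets.

**The graph.** Let $r$ be the least even integer with $r\ge100B^2$ and $r^r\ge h$. Put $M=r^{4r}$ and $H=hM$. These numbers are polynomial in $h$, and $\ln H/\ln\ln H\le5r$.

Make $M$ *copies* of every set and $rM$ customers for every element. Join each customer, independently, to one uniformly random copy of each set containing its element.

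A cycle of length $2j$ in this bipartite graph projects to one of at most $B^2h\cdot B^{2j}$ closed walks in the set system. Each walk has at most $M^j(rM)^j$ lifts to potential cycles, each present with probability at most $M^{-2j}$. The expected number of cycles of length at most $4r$ is therefore at most

$$2B^2h(B^2r)^{2r}\le2B^2H .$$

Delete customers from such cycles until none remains. With probability at least $0.92$, at most $rH/4$ customers are deleted. Distances below refer to the remaining graph, whose girth exceeds $4r$.

**The costs.** Demands are 1. Besides facility 0 there are two kinds of facilities.

- For each customer $e$, one facility has cost $\min\{\mathrm{dist}(e,f),r\}/r$ to customer $f$.
- For each ordered pair of customers $e,e_1$ at distance 2, one facility has cost 1 on $T(e,e_1)$ and 0 elsewhere. Here $T(e,e_1)$ consists of the customers within distance $r$ of $e$ whose shortest path from $e$ contains $e_1$.

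**Suppose there is a cover by at most $h$ sets.** Assign each customer to an adjacent copy of one of these sets. This gives at most $H$ zones.

Consider the zone $L$ of a copy $v$. Costs of the first kind vary by at most $2/r$ on $L$. For the second kind, if $3\le\mathrm{dist}(e,v)\le r-1$, then $T(e,e_1)$ contains all neighbors of $v$ or none. Otherwise it contains at most one. By (2), with $w$ the coordinatewise minimum over $L$, we get $\epsilon_L\le1+2|L|/r$. As $n\le BrH$,

$$\mathrm{OPT}_H\le(1+2B)H .\tag{9}$$

**Suppose there is no cover by at most $(C+1)h$ sets.** Fix a collection $Y$ of at most $CH$ copies, and let $y_S$ be the fraction of the copies of $S$ that lie in $Y$. Choose each set $S$ independently with probability $y_S$, and add one set for every missed element. The result is a cover and $\sum_Sy_S\le Ch$. Hence the sum, over elements $i$, of $\prod_{S\ni i}(1-y_S)$ exceeds $h$.

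Before deletions, the expected number of customers with no neighbor in $Y$ thus exceeds $rH$. By Chernoff's inequality this number is below $rH/2$ with probability at most $e^{-rH/8}$. There are at most $2^{B^2H}$ choices of $Y$. So, with probability at least $0.9$, every $Y$ misses at least $rH/4$ of the remaining customers.

Call a customer *content* in a given zoning if it pays less than $1/4$. We claim that the content customers of a zone $L$ have a common neighbor.

If $e\in L$ is content, then less than a quarter of $L$ lies at distance $r$ or more from $e$. Also, less than a quarter of $L$ lies in any one set $T(e,e_1)$. Suppose that two content customers $e,e'\in L$ are at distance at least 4. More than half of $L$ lies at distance less than $r$ from both. In particular $\mathrm{dist}(e,e')<2r$, and the shortest path between them is unique. Let $e_1$ and $e_1'$ be its customers at distance 2 from $e$ and $e'$ respectively.

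For any $f$ at distance less than $r$ from both $e$ and $e'$, the three shortest paths among $e,e',f$ have fewer than $4r$ edges in total, so they form a tree. Its branch point is at distance at least 2 from $e$ or from $e'$. Thus $f\in T(e,e_1)\cup T(e',e_1')$. This union contains less than half of $L$, a contradiction. The content customers of $L$ are therefore pairwise at distance 2. Since the girth exceeds 6, the claim follows.

It follows that every zoning with at most $CH$ zones has at least $rH/4$ customers that are not content. Its bound is at least $rH/16$. In view of (9), an algorithm with $\delta<1/(80(1+2B))$ would solve the source problem with bounded error. ∎

## 4. Extension to Nested Zonings

A merging procedure produces zonings of all sizes at once. Call $\mathcal P_n,\dots,\mathcal P_1$ *nested* if each zone of $\mathcal P_H$ is a union of zones of $\mathcal P_{H+1}$. For metric median clustering, one nested sequence is within a constant factor of optimal at every size [8]. For the present criterion this fails regardless of computing time, but a small excess of zones limits the loss.

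**Theorem 3 (Nesting).**

*(a) For infinitely many $n$ there is an instance in which every nested sequence with $|\mathcal P_H|\le H$ for all $H$ has $\epsilon(\mathcal P_H)\ge(\sqrt n/12)\,\mathrm{OPT}_H>0$ for some $H$.*

*(b) For $0<\eta\le1$ and $n\ge2$, one can find in polynomial time a nested sequence with $|\mathcal P_H|\le(1+\eta)H$ and $\epsilon(\mathcal P_H)\le O(\eta^{-6}\log^4n)\,\mathrm{OPT}_H$ for all $H$.*

**Proof of (a).** Let $m\ge4$ be a square, $n=2m$, and $a=m^{-1/2}$. For $j=1,\dots,m$, the *heavy* customer $h_j$ has demand $2m^2$ and cost 1 from facility $j$. The *light* customer $l_j$ has demand 1 and cost $1-a$ from facility $j$. All other costs are 0.

Grouping the light customers together gives $\mathrm{OPT}_{m+1}\le1$. Pairing $h_j$ with $l_j$ gives $\mathrm{OPT}_m\le\sqrt m$. Both optima are positive, by (4).

If two heavy customers share a zone of $\mathcal P_m$, then $\epsilon(\mathcal P_m)\ge2m^2$ by (4). Otherwise every zone of $\mathcal P_m$ has exactly one heavy customer, and $\mathcal P_{m+1}$ has at most one zone $Z$ without one. Put $Z=\emptyset$ if there is none.

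A zone whose only heavy customer is $h_i$ has $\bar c_{iL}\ge1-a/2$. In such a zone $l_i$ pays at least $a/2$, and any other light customer pays at least $1/2$. If $|Z|\le m/2$, then $\epsilon(\mathcal P_{m+1})\ge\sqrt m/4$. If $|Z|>m/2$, then $\epsilon(\mathcal P_m)\ge(m/2-1)/2\ge m/8$. In every case one of the two ratios is at least $\sqrt m/8\ge\sqrt n/12$.

**Proof of (b).** Let $\mathcal P$ be a zoning with bound $E$. Regard each zone $P$ as one customer with demand $q(P)$ and costs $\bar c_{kP}$. An optimal solution of (6)–(7) yields a solution of (6) for these customers, with entries $x(P,P')$ and $z(P)$. For $u\in P$ and $v\in P'$,

$$(\bar c_{kP'}-\bar c_{kP})^+\le t_v+(c_{kv}-c_{ku})^++(c_{ku}-\bar c_{kP})^+ .$$

By (3), condition (7) then holds with right side $\sum_vx(P,v)t_v+\rho(P)+\epsilon_P$. These right sides total $\Lambda_H+2E$.

Let $\alpha\ge1$ be the factor in Theorem 1 for $H=n$. That theorem and the first inequality of (5) give a coarsening of $\mathcal P$ with at most $(1+\eta)H$ zones and bound at most

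$$E+\alpha(\Lambda_H+2E)\le\alpha\Lambda_H+3\alpha E .\tag{10}$$

We now use geometric classes, as in [8]. Classify the values of $H$ by the least integral power $b$ of $6\alpha$ with $\Lambda_H\le b$, putting $b=0$ if $\Lambda_H=0$. Start from singletons and take the nonempty classes in order of increasing $b$. For each class, apply (10) with its smallest $H$ and use the result for the whole class.

By induction the new bound is at most $2\alpha b$, because the preceding one is at most $b/3$. Finally, $2\alpha b\le12\alpha^2\Lambda_H\le24\alpha^2\mathrm{OPT}_H$ throughout the class. ∎

## 5. Extension to Restricted Links and Two Stages

When some links are forbidden, [6] requires the customers of a zone to have the same links, and the maximum in (1) runs over those links. Group the customers into classes with equal link sets. Normalize the costs within each class, impose (7) only for its links, and set $x_{uv}=0$ between classes.

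The proof that $\Lambda_H\le2\,\mathrm{OPT}_H$ is unchanged. A feasible solution restricts to a feasible solution on each class. Rounding the classes separately gives at most $(1+\eta)z(V)$ zones in total, so Theorem 1 continues to hold.

The two-stage model of [6] has the same bound (1). All three theorems therefore apply to it.

## 6. Remaining Questions

We have not closed the gap between $\log H/\log\log H$ and $\log^2H$. Nor do we know whether a polylogarithmic factor is attainable with no excess zones. The constants in Theorem 1 are large, and its algorithm has not been tested on practical data.

## References

1. Caragiannis, I., A. Fanelli, N. Gravin and A. Skopalik, "Efficient Computation of Approximate Pure Nash Equilibria in Congestion Games," *Proc. FOCS*, 2011.
2. Charikar, M., S. Guha, É. Tardos and D.B. Shmoys, "A Constant-Factor Approximation Algorithm for the k-Median Problem," *J. Computer and System Sciences*, 65 (2002).
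3. Comăneci, A. and M. Joswig, "Tropical Medians by Transportation," *Mathematical Programming*, 205 (2024).
4. Feige, U., "A Threshold of ln n for Approximating Set Cover," *J. ACM*, 45 (1998).
5. Francis, R.L., T.J. Lowe, M.B. Rayco and A. Tamir, "Aggregation Error for Location Models: Survey and Analysis," *Annals of Operations Research*, 167 (2009).
6. Geoffrion, A.M., "Customer Aggregation in Distribution Modeling," Working Paper 259, Western Management Science Institute, UCLA, 1976.
7. Lenzen, F. and L. Weis, "Tropical k-Means Clustering for Phylogenetic Trees," arXiv:2602.24095.
8. Lin, G., C. Nagarajan, R. Rajaraman and D.P. Williamson, "A General Approach for Incremental Approximation and Hierarchical Clustering," *SIAM J. Computing*, 39 (2010).
9. Long, Y., S. Pettie and T. Saranurak, "Connectivity Labeling Schemes for Edge and Vertex Faults via Expander Hierarchies," arXiv:2410.18885.
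10. Lund, C. and M. Yannakakis, "On the Hardness of Approximating Minimization Problems," *J. ACM*, 41 (1994).
11. Peng, J. and Y. Wei, "Approximating K-Means-Type Clustering via Semidefinite Programming," *SIAM J. Optimization*, 18 (2007).
12. Raz, R., "A Parallel Repetition Theorem," *SIAM J. Computing*, 27 (1998).
13. Zipkin, P.H., "Bounds for Aggregating Nodes in Network Problems," *Mathematical Programming*, 19 (1980).

## APPENDIX: PROOF OF THE ZONE DESIGN THEOREM

Given a zoning, put $x_{uv}=q_uq_v/q(L)$ and $z_v=q_v/q(L)$ for $u,v$ in the same zone $L$, and put $x_{uv}=0$ otherwise. By (3), condition (7) holds with $\rho_u=q_u\epsilon_L/q(L)+q_ut_u$. Thus $\Lambda_H\le2\,\mathrm{OPT}_H$.

Now fix a feasible solution. We may truncate every $z_v$ at 1 and replace $H$ by the real number $z(V)$. By (6),

$$x(u,S)\le q_uz(S)\quad\text{for all }u\text{ and }S,\tag{A1}$$

so $H\ge1$. Put $D=\lceil\log_2H\rceil+2$.

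We regard $x$ as a weighted graph and split it recursively. Customers whose edges are cut by the same split will form a group. Nearly duplicate groups will then be merged.

For a fixed $A\subseteq V$ and $S\subseteq A$, write $b(S)=x(S,A\setminus S)$. Given a partition of $A$, let $\mu(u)$ be the weight of the edges from $u$ to the other parts.

The operation in the first lemma is that of [9, Lemma 2.4]. To handle arbitrary weights we work on two consecutive scales at a time, a device used in [1].

**Lemma 1 (Carving).** *Given a list $\mathcal S$ of subsets of $A$, one can find in polynomial time a partition of $A$ such that every part is a singleton or lies in a member of $\mathcal S$, and $\mu(S)\le11\,b(S)$ for all $S\in\mathcal S$.*

**Proof.** Start from singletons, and let $F$ denote the current set of edges between different parts. To *carve* $S$ is to remove its members from their parts and make $S$ a new part. This removes from $F$ all edges inside $S$ and adds weight at most $b(S)$.

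Put $N=|A|^2$ and $\Delta_j=(4N)^{-j}\max_{S\in\mathcal S}b(S)$. Say that $S$ has *class* $j$ if $\Delta_{j+1}<b(S)\le\Delta_j$. We run phases $j=0,1,\dots$, ending one phase after the last nonempty class. Their number is polynomial in the input length.

An edge of $F$ is *fresh* if it last entered $F$ in the current phase. In phase $j$, carve as long as there is either

- a set $S$ of class $j$ containing edges of $F$ of total weight more than $2b(S)$, or
- a set $S$ of class $j-1$ containing fresh edges of total weight more than $2b(S)$.

Consider the potential that counts a fresh edge with its full weight and any other edge of $F$ with its weight truncated at $2\Delta_j$. It starts at no more than $2N\Delta_j$. Each carving removes at least $2b(S)$ from it and adds at most $b(S)$, a net decrease of more than $\Delta_{j+1}$. So the phase has at most $8N^2$ carvings, and its fresh edges weigh at most $2N\Delta_j$ in total.

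Let $S$ have class $j$, and sort the final edges of $F$ inside $S$ by when they last entered $F$. Those that entered by the end of phase $j$ weigh at most $2b(S)$. So do those that entered in phase $j+1$. The rest weigh at most $\sum_{i\ge j+2}2N\Delta_i\le\Delta_{j+1}<b(S)$. Hence $\mu(S)\le2\cdot5b(S)+b(S)$.

Finally, carve the sets with $b(S)=0$. This adds no weight to $F$ and makes $\mu(S)=0$ for those sets. ∎

The next lemma removes the dependence on $K$. Write $A^*=\{u\in A:x(u,A)\ge q_u/2\}$.

**Lemma 2 (Splitting).** *Suppose $z(A)>0$. One can find in polynomial time a vector $w$ with $w_0=0$ and a partition of $A$ whose parts are singletons or have $z$-weight at most $z(A)/2$, such that*

$$\sum_{u\in A}\mu(u)(c_{ku}-w_k)^+\le11\rho(A)\quad\text{for all }k,\tag{A2}$$

$$\sum_{u\in A^*}\mu(u)g(u)\le O(D)\,\rho(A),\qquad\text{where }g(u)=\max_k(w_k-c_{ku})\ge0.\tag{A3}$$

**Proof.** Medians are taken with respect to the weights $z$ on $A$. Let $w_k$ be a median of $c_{k\cdot}$.

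Call $f:A\to\mathbb R$ *tame* if $\sum_{v\in A}x_{uv}(f(v)-f(u))^+\le\rho_u$ for every $u\in A$. Each $f_k=c_{k\cdot}-w_k$ is tame. A minimum of tame functions is tame, as one sees by using at $u$ the function that attains the minimum there. By symmetry of $x$, a tame $f$ satisfies

$$\int b(\{f\le\tau\})\,d\tau=\tfrac12\sum_{u,v\in A}x_{uv}|f(u)-f(v)|\le\rho(A).\tag{A4}$$

*Selecting few facilities.* For $u\in A^*$, let $k(u)$ attain the maximum in $g(u)$, and put

$$a_u=g(u)-4\rho_u/q_u,\qquad N_u=\{v\in A:\ c_{k(u)v}\le c_{k(u)u}+4\rho_u/q_u\}.$$

By (7) and Markov's inequality, $x(u,N_u)\ge q_u/4$.

Scan $A^*$ in order of decreasing $a_u$, maintaining a set $Y$ that is initially empty. If $x(u,Y)<q_u/8$, select $k(u)$ and add $N_u$ to $Y$. By (A1), each selection increases $z(Y)$ by more than $1/8$. Thus the set $J$ consisting of facility 0 and the selected facilities has at most $8H+1$ members.

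Let $g'=-\min_{k\in J}f_k\ge0$. Just after $u$ is scanned, $x(u,Y)\ge q_u/8$ and $g'\ge a_u$ throughout $Y$. Therefore

$$q_u(a_u-g'(u))\le8\sum_{v\in A}x_{uv}(g'(v)-g'(u))^+ .$$

Since $\mu(u)\le q_u$ and $-g'$ is tame, summing and using (A4) gives, for every partition of $A$,

$$\sum_{u\in A^*}\mu(u)g(u)\le\sum_{u\in A}\mu(u)g'(u)+12\rho(A).\tag{A5}$$

*Choosing the partition.* Place the functions $f_k$, $k\in J$, at the leaves of a binary tree of depth $p=O(D)$. At each internal vertex place the minimum of the functions at its children, so that the root carries $-g'$. The *test functions* are those in the tree together with all the $f_k$.

Fix a median $m_f$ of each test function, with $m_{f_k}=0$. Apply Lemma 1 to the sets $\{f\le\tau\}$ for $\tau<m_f$ and $\{f>\tau\}$ for $\tau\ge m_f$. There are polynomially many such sets, each of $z$-weight at most $z(A)/2$. Integrating over $\tau$ and using (A4), we obtain for every test function

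$$\sum_{u\in A}\mu(u)|f(u)-m_f|\le11\rho(A).\tag{A6}$$

This proves (A2).

If $f=\min\{f',f''\}$ in the tree, then at every point of $A$,

$$\min\{m_{f'},m_{f''}\}-m_f\le|f'-m_{f'}|+|f''-m_{f''}|+|f-m_f| .$$

By (A6), the least value of $\mu(A)m_f$ drops by at most $33\rho(A)$ at each step toward the root. Applying (A6) once more at the root gives $\sum_{u\in A}\mu(u)g'(u)\le(33p+11)\rho(A)$. With (A5), this proves (A3). ∎

It remains to assemble the zones. Put $\theta=\eta/6$.

**The decomposition tree.** Starting from $V$, split every set $A$ with $z(A)\ge1/2$ and $|A|\ge2$ by Lemma 2. Call the sets that arise *nodes*, and attach a subscript $A$ to the corresponding $w,\mu,g$.

A child that is itself split has at most half the $z$-weight of its parent. Thus each customer lies in at most $D$ split nodes. Also, split nodes with $z$-weight in a common interval $[s,2s)$ are disjoint. Summing over such intervals shows that

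$$\text{a node }U\text{ contains at most }2z(U)/s\text{ split nodes of }z\text{-weight at least }s.\tag{A7}$$

Call a node *wide* if its $z$-weight is at least $1/\theta$. Every wide node is split, since $z_v\le1$. The maximal nodes that are not wide are called *blocks*, and they partition $V$. A customer $u$ in block $U$ is *inner* if $x(u,U)\ge(1-\theta)q_u$, and *outer* otherwise.

**Forming groups.** Each inner customer with $z_u\ge1/2$ forms a group by itself. For any other customer $u$, call a split node $A$ *eligible* if $u\in A^*$ and, in case $u$ is outer, $A$ is wide.

The eligible nodes form an initial segment of the chain of nodes containing $u$. Let $A'$ be the next node in the chain. The sum of $\mu_A(u)$ over the eligible nodes telescopes to $q_u-x(u,A')$.

This sum is at least $\theta q_u$. Indeed, if $u$ is outer, then $A'$ is its block or $x(u,A')<q_u/2$. If $u$ is inner, then either $x(u,A')<q_u/2$ or $A'$ is unsplit. In the latter case $z(A')<1/2$, and (A1) gives the same inequality.

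It follows that the eligible nodes with $\mu_A(u)\ge\theta q_u/(2D)$ carry at least $\theta q_u/2$ of the sum. Assign $u$ to the one among them, $A(u)$, with the least $g_A(u)$. Then

$$q_u\le\frac{2D}{\theta}\,\mu_{A(u)}(u),\qquad q_u\,g_{A(u)}(u)\le\frac2\theta\sum_{\text{split }A:\ u\in A^*}\mu_A(u)g_A(u).$$

The customers assigned to a node $A$ form a group. Apply (2) to this group with $w=w_A$. The first term of (2) is controlled by (A2) and the left inequality above. The second terms, summed over all groups, are controlled by (A3) and the right inequality. Since $\sum_A\rho(A)\le D\rho(V)$ over split nodes,

$$\sum_G\epsilon_G\le O(D^2/\theta)\,\rho(V).\tag{A8}$$

The groups assigned to wide nodes become zones. By (A7) there are at most $2\theta H$ of them.

**Merging within a block.** Every other group lies in a block $U$ and consists of inner customers. By (A7), $U$ has at most $4z(U)+2z(U)\le6/\theta$ such groups, counting the singletons. We merge them by a filtering step of the kind used in [2].

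For such a group $G$ and $v\in U$, put $\nu_G(v)=x(G,v)/q(G)$. Then $\nu_G(v)\le z_v$ and $\nu_G(U)\ge1-\theta$. By (3) and (A4), for every $k$,

$$\sum_{v\in U}\nu_G(v)\,|c_{kv}-\bar c_{kG}|\le R_G,\qquad\text{where }R_G=\frac{2\rho(U)+2\epsilon_G}{q(G)} .\tag{A9}$$

Scan the groups of $U$ in order of increasing $R_G$. If an earlier *leader* $G'$ satisfies

$$\sum_{v\in U}\min\{\nu_G(v),\nu_{G'}(v)\}\ge\theta^2/6,$$

let $G$ join $G'$. Otherwise make $G$ a leader. Each leader, together with the groups that join it, becomes a zone.

The overlaps of a new leader with earlier leaders total at most $\theta$. It therefore increases the sum over $v\in U$ of $\max_{\text{leaders }G}\nu_G(v)$ by at least $1-2\theta$. That sum never exceeds $z(U)$, so $U$ has at most $z(U)/(1-2\theta)$ leaders. The total number of zones is at most

$$2\theta H+\frac{H}{1-2\theta}\le(1+6\theta)H=(1+\eta)H .$$

If $G$ joins $G'$, then (A9) gives

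$$\|\bar c_G-\bar c_{G'}\|_\infty\le\frac{6(R_G+R_{G'})}{\theta^2}\le\frac{12R_G}{\theta^2}.$$

By (5), with $w$ the leader's mean, merging adds at most $48(\rho(U)+\epsilon_G)/\theta^2$ for each group $G$ in $U$. There are at most $6/\theta$ groups per block. Together with (A8), this shows that the final bound is $O(D^2/\theta^3)\,\rho(V)$.

The tree has fewer than $2n$ nodes, and every step takes polynomial time. This proves Theorem 1. ∎
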